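# ReLU Frailty Machines: Identifying unobserved heterogeneity without proportional hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully neural frailty machine models an individual's hazard as $\omega e^{\nu(t,z)}$, where $\omega$ is unobserved and $\nu$ is a network in time and $d$ covariates. If $\nu$ is unrestricted, all positive frailty laws fit the data equally well, so the frailty is usually regarded as a reparameterization. We show that ReLU networks behave differently. Among finite ReLU networks, an arbitrary frailty law and the individual hazard are identified up to scale if and only if $\nu$ is not of the form $\alpha+bt$. At infinite width, $\nu$ is one draw of a Gaussian field with regularity $\beta=3/2$ whose covariance is smooth off the diagonal. For nondegenerate fields of this type, with any given $\beta>0$, any smooth mean and $d\ge1$ continuous covariates, identification holds almost surely. If the design and censoring laws are bounded below and estimable at nearly the root-$n$ rate, individual log hazard ratios can be estimated with a rate exponent arbitrarily close to
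$$\frac{\min(\beta,\,d/2)}{2\beta+d+1},$$
without knowing the frailty law, the mean or the covariance. No estimator has a larger exponent, even when the frailty is known to be gamma and the law of the field is known.

## 1 Introduction

The hazard observed in a population is not the hazard of its members, because frail individuals fail first [29]. Separating individual risk from this selection is the central problem of frailty modeling. With one event time per subject and fixed covariates, the classical solution assumes that individual hazards are proportional [11, 16]. Without such a restriction, any positive frailty law can be compensated by a change of the individual hazard [5, 25].

Wu et al. [30] introduced the neural frailty machine in two versions. The proportional frailty scheme keeps the classical assumption, while the fully neural (FN) scheme lets the individual log-hazard be a ReLU network in time and covariates. Their theory bounds a Hellinger distance between observable laws. They note that the FN frailty is arguably a reparameterization, and support it empirically as an inductive bias. This leaves open whether an FN model can learn anything about the heterogeneity it was built to represent.

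We show that it can. The main mechanism is that selection has memory. If two nearby covariate profiles face slightly different hazards early on, their survivors differ afterwards. In a wide random ReLU network, the fine-scale covariate effects themselves are short-lived. Their persistence in the observable survival function is therefore due to the frailty, and it determines the frailty law. Our contributions are as follows.

- **Finite width.** We characterize the identifiable FN machines among all finite ReLU networks and all frailty laws (Theorem 4.3).
- **Infinite width.** We prove almost sure identification when $d\ge 1$ and $\nu$ is drawn from a rough Gaussian field whose covariance is smooth off the diagonal. This covers infinitely wide ReLU networks of every depth, added to an arbitrary smooth function. The frailty needs no parametric form and no finite moment (Theorem 4.4).
- **Estimation.** For these fields, given the regularity $\beta$ and nearly root-$n$ estimates of the design and censoring laws, we estimate individual hazard ratios and the relative frailty variance at polynomial rates (Theorem 4.4).
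- **Optimality.** The exponent for hazard ratios is optimal for every $d\ge1$. For ReLU fields it equals $\min(3,d)/(2d+8)$. Without covariates, no estimator is consistent (Theorem 4.5).

## 2 Related works

### 2.1 Identification of frailty

Elbers and Ridder [11] and Heckman and Singer [16] identified the mixed proportional hazards model under moment or tail conditions. The latter also treated parametric baselines. Estimation theory for proportional models is given in [18, 23]. Repeated spells provide another source of identification [17]. The closest result in spirit is that of Brinch [8], who removes proportionality by using observed covariate paths that differ early and coincide later. Our covariates are fixed, and the transient variation is an unobserved feature of the regression function. The exceptional case in Theorem 4.3 comes from the power variance frailties of Hougaard [19] and their compound Poisson extension. Piecewise affine structure was used for identification in deep generative models by Kivva et al. [22].

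### 2.2 Theory of neural survival models

Later work gives rates or inference for deep transformation models with a known error law [31], deep Cox models [13], and non-proportional models without frailty [6]. We know of no earlier rate for recovering individual hazards from single event times and fixed covariates when the hazards are non-proportional and both they and the frailty law are nonparametric.

### 2.3 Inference from one realization of a random field

Infinitely wide random networks are Gaussian fields [26, 9, 24]. Estimating features of such fields from local contrasts is an established method [21, 2], and what can be estimated is known to depend on the dimension [1]. We combine local contrasts with a lagged instrument, as in dynamic panel models [3]. Our lower bound is a van Trees argument [14] that uses Malliavin integration by parts, a tool applied to likelihoods by Gobet [15].

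## 3 Methodology

### 3.1 The fully neural model

Write $x=(t,z)\in\mathcal X=[0,1]^{1+d}$. The frailty $\omega\ge0$ is independent of the covariate $Z$ and is not almost surely zero. Its Laplace transform is $\mathcal L(a)=\mathbb E e^{-a\omega}$. Given $(Z,\omega)$, the event time $\tilde T$ has hazard $\omega e^{\nu(t,Z)}$. The observable survival function is
$$S(t,z)=\mathcal L(A(t,z)),\qquad A(t,z)=\int_0^te^{\nu(u,z)}\,du .$$
We write $S_t=S(t,\cdot)$ and $A_t=A(t,\cdot)$. The censoring time $C\le1$ is independent of $\tilde T$ given $Z$. The data are i.i.d. copies of $(T,\delta,Z)$, where $T=\tilde T\wedge C$ and $\delta=1\{\tilde T\le C\}$.

The pairs $(\nu,\omega)$ and $(\nu-\log c,\,c\omega)$, $c>0$, describe the same individuals, and we call them *equivalent*. Fix distinct interior points $x=(t,z)$ and $x'=(t',z')$. Our targets are the individual log hazard ratio and the relative frailty variance among survivors:
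$$\Delta=\nu(x)-\nu(x'),\qquad v=\frac{\operatorname{Var}(\omega\mid\tilde T>t,Z=z)}{\mathbb E[\omega\mid\tilde T>t,Z=z]^2}.$$
Both are invariant under equivalence. For gamma frailty with mean one and variance $\theta$, we have $v=\theta$. With $\Psi=\mathcal L^{-1}$ and $f=-\partial_tS$,
$$e^{\nu}=-\Psi'(S)f,\qquad v=-1-S(x)\frac{\Psi''(S(x))}{\Psi'(S(x))}.\tag{1}$$
It therefore suffices to learn $\Psi'$ up to a constant factor.

### 3.2 Learning the frailty transform under censoring

Let $D$ be a contrast across neighboring covariate values, and let $t_0<t_1\le t$. If fine-scale effects are short-lived, then $D(A_t-A_{t_1})$ is uncorrelated with $DS_{t_0}$ across neighborhoods. The average of $DS_{t_0}\cdot DA_t$ is then constant in $t$. For a candidate transform $\Phi$,
$$D[\Phi(S_t)]\approx(\Phi\circ\mathcal L)'(A_t)\,DA_t .$$
So the observable average of $DS_{t_0}\cdot D[\Phi(S_t)]$ should be constant in $t$ only when $\Phi$ is an affine function of $\Psi$. The estimator searches for such a $\Phi$.

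**Tuning.** Given $\beta>0$, $d\ge1$ and a rational $\gamma\in(0,\frac1{2d})$, put
$$s=\beta+\tfrac12,\quad\sigma=s+\tfrac d2,\quad R=\lceil2s\rceil+d+1,\quad m=R+\lceil2s/\gamma\rceil,\quad\ell=1+\lceil2s(m+2)/\gamma\rceil .$$
Let $h$ be the smallest power of two with $n_h=\lceil h^{-2\sigma}\rceil\le n/2$, and set $r_h=h^{\min(s,d/2)-\gamma d/2}$. Split the first $2n_h$ observations into two samples of equal size.

Partition $[0,1]^d$ into cubes $Q$ of side $h$ with lower corners $z_Q$. Let $\psi(y)$ be the Legendre polynomial on $[0,1]$ of degree $R+\lceil s\rceil$ in the coordinate $y_1$, and define
$$D_Qg=\int_{[0,1]^d}\psi(y)\,g(z_Q+hy)\,dy .$$
Let $\Pi_h$, with kernel $\Pi_h(z,z')$, be the $L^2$ projection onto functions that are polynomials of degree at most $R+2\lceil s\rceil$ on each cube.

**Step 1: pilot estimates.** Let $p$ be the density of $Z$, and let $\widehat K$ estimate $K(t,z)=p(z)\,\mathbb P(C\ge t\mid Z=z)$ from the first sample. For $b=1,2$, set
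$$\widehat S^{(b)}(t,z)=\frac1{n_h}\sum_{i\in\text{sample }b}\frac{1\{T_i\ge t\}}{\widehat K(t,Z_i)}\,\Pi_h(z,Z_i),$$
and write $\widehat S=\widehat S^{(2)}$. Take a bounded, compactly supported kernel $W$ with integral one and vanishing moments of orders $1,\dots,R$, and set
$$\widehat f(x)=\frac1{n_hh^{d+1}}\sum_{i\in\text{sample }2}\frac{\delta_i}{\widehat K(T_i,Z_i)}\,W\Big(\frac{(T_i,Z_i)-x}h\Big).$$

**Step 2: a frame.** A *frame* is a pair $(z_0,t_1)\in\{z,z'\}\times\{\frac12,\frac14,\dots\}$. Choose the $z_0$ with the smaller value of $\widehat S(1,z_0)$. Then choose the largest $t_1$ with
$$\widehat S(t_1,z_0)\ge\tfrac12\big(1+\max\{\widehat S(x),\widehat S(x')\}\big).$$
Put $t_0=t_1/2$. Let $\langle\cdot\rangle$ denote the average over the $N_h\asymp h^{-d(1-\gamma)}$ cubes with $|z_Q-z_0|\le h^\gamma$, and let $\|\cdot\|_*$ be the norm of $L^2([t_1,1],dt)$.

**Step 3: a ridge regression.** With $H^\ell$ denoting the $L^2$ Sobolev space, define
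$$\widehat M(\Phi,t)=h^{-2s}\big\langle D_Q\widehat S^{(1)}_{t_0}\cdot D_Q[\Phi(\widehat S^{(2)}_t)]\big\rangle,\qquad
\widehat\Phi=\operatorname*{argmin}_{\Phi\in H^\ell(\mathbb R)}\ \|\widehat M(\Phi,\cdot)-1\|_*^2+r_h^2\|\Phi\|_{H^\ell}^2 .$$
The minimizer exists and is unique because $\widehat M$ is bounded and linear in $\Phi$.

**Step 4: substitution.** Obtain $\widehat\Delta$ and $\widehat v$ from (1) by replacing $(\Psi,S,f)$ with $(\widehat\Phi,\widehat S,\widehat f)$. In particular,
$$\widehat\Delta=\log\frac{\widehat\Phi'(\widehat S(x))\,\widehat f(x)}{\widehat\Phi'(\widehat S(x'))\,\widehat f(x')}.$$
If any step is undefined, output zero.

## 4 Statistical guarantees

**Proof strategy.** Integrating over time makes $A$ half a derivative smoother in $z$ than $\nu$, so $D_QA_t$ has size $h^s$. This equals the sampling noise in a cube. The cubes behave as about $h^{-d}$ weakly correlated experiments on the frailty, which gives accuracy $h^{d/2}$. For the lower bound, we change the frailty and compensate by moving $\nu$ at scales coarser than $h$. The data cannot detect the uncompensated part more accurately than the Gaussian law detects the move.

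Let $C^a$ be the space of functions whose derivatives of order $\lceil a\rceil-1$ are Hölder with exponent $a-\lceil a\rceil+1$.

**Condition 4.1 (Random log-hazard).** The function $\nu$ is drawn once, for the whole population, from a continuous Gaussian field on $\mathcal X$ with $C^\infty$ mean and covariance $k$. For some $\beta>0$:

(a) The function $x\mapsto k(x,x)$ is $C^\infty$, and $\sup_y\|k(\cdot,y)\|_{C^{2\beta}}<\infty$. Off the diagonal, $k$ is $C^\infty$ and, for all multi-indices $i,j$,
$$|\partial_x^i\partial_y^jk(x,y)|\le C_{ij}\big(1+|x-y|^{2\beta-|i|-|j|}\big).$$

(b) The space $H^{\sigma}(\mathcal X)$, $\sigma=\beta+\frac{d+1}2$, embeds continuously in the reproducing kernel Hilbert space $\mathcal H$ of $k$.

Part (a) says that fine-scale effects are short-lived, and part (b) says that they are present. Their amplitude may be arbitrarily small. Appendix A shows that infinitely wide ReLU networks satisfy the condition with $\beta=3/2$.

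**Condition 4.2 (Design and censoring).** The law of $(Z,C)$ does not depend on $\nu$ or on the frailty law. The function $K$ is bounded away from zero and infinity on $\mathcal X$. Its estimate from $n$ observations satisfies $\|\widehat K-K\|_\infty=O(n^{-1/2+\varepsilon})$ almost surely, for every $\varepsilon>0$.

For example, the rate requirement holds for a known design density and covariate-free censoring estimated by Kaplan–Meier.

**Theorem 4.3 (Identification, finite width).** *Let $\nu$ be a finite ReLU network and let $\omega$ have any law. The following are equivalent.*

1. *Every pair $(\tilde\nu,\tilde\omega)$ that has the same $S$ on $\mathcal X$, with $\tilde\nu$ a finite ReLU network of any architecture, is equivalent to $(\nu,\omega)$.*
2. *There are no constants $\alpha,b$ with $\nu(t,z)\equiv\alpha+bt$.*

**Theorem 4.4 (Identification and rates, infinite width).** *Let $d\ge1$ and $\beta>0$. There is a set $\mathcal T$ of functions on $\mathcal X$, depending only on $\beta,x,x'$, with the following properties.*

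1. *Every field satisfying Condition 4.1 with this $\beta$ belongs to $\mathcal T$ almost surely.*
2. *If $\nu,\tilde\nu\in\mathcal T$ and the pairs $(\nu,\omega)$, $(\tilde\nu,\tilde\omega)$ have the same $S$, then they are equivalent.*
3. *Under Condition 4.2, for every $\nu\in\mathcal T$ and every frailty law, almost surely*
$$|\widehat\Delta-\Delta|=O\Big(n^{-\frac{\min(\beta,\,d/2)}{2\beta+d+1}+\gamma}\Big),\qquad
|\widehat v-v|=O\Big(n^{-\frac{\min(\beta+1/2,\,d/2)}{2\beta+d+1}+\gamma}\Big).$$

**Theorem 4.5 (Lower bounds).** *Assume Conditions 4.1 and 4.2, with the laws of $\nu$ and $(Z,C)$ known. Let $\omega$ be gamma with mean one and variance $\theta$, where $\theta$ is drawn independently of $\nu$ from a $C^\infty$ density with compact support in $(0,\infty)$. For $d\ge1$, any estimators $\tilde\Delta,\tilde v$ and any $\varepsilon>0$,*
$$\mathbb P\Big(|\tilde\Delta-\Delta|\le n^{-\frac{\min(\beta,\,d/2)}{2\beta+d+1}-\varepsilon}\Big)\to0,\qquad
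\mathbb P\Big(|\tilde v-v|\le n^{-\frac{d/2}{2\beta+d+1}-\varepsilon}\Big)\to0 .$$
*If $\theta$ is known, the first statement holds with $\beta$ in place of $\min(\beta,d/2)$. If $d=0$ and $\theta$ is unknown, neither $\Delta$ nor $v$ has a consistent estimator.*

**Remark 4.6.** The exponents match for $\Delta$ in every dimension, and for $v$ when $d\le2\beta+1$. When $d\ge2\beta$, the exponent for $\Delta$ under a completely unknown frailty law equals the best exponent under a known gamma law. For ReLU fields this happens from three covariates on.

**Remark 4.7.** Put the Gaussian prior on $\nu$ and any independent prior on the frailty law. The expected posterior probability of $\{|\Delta-\widehat\Delta|>\epsilon\}$ equals the joint probability of that event. So under the joint law, the posterior of the Bayesian FN machine contracts with the exponents of Theorem 4.4.

## 5 Discussion and conclusion

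Proportionality assumes that covariate effects persist unchanged. Our results show that an opposite assumption, that fine-scale effects do not persist, also separates individual risk from selection. Infinitely wide random ReLU networks satisfy it automatically.

The results have limits. The rates hold for almost every $\nu$. They cannot hold uniformly over a Hölder ball, where the model is not identified. Rough covariate effects that persist over time are excluded. The estimator uses $\beta$, and it is not the likelihood-trained network of [30]. Theorem 4.3 gives no rate, and the optimal exponent for $v$ when $d>2\beta+1$ remains open. We make no claim about performance at moderate sample sizes.

## References

[1] E. Anderes. On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.*, 2010.

[2] E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.*, 2009.

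[3] T. W. Anderson and C. Hsiao. Estimation of dynamic models with error components. *J. Amer. Statist. Assoc.*, 1981.

[4] F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.*, 2017.

[5] T. A. Balan and H. Putter. Nonproportional hazards and unobserved heterogeneity in clustered survival data: When can we tell the difference? *Stat. Med.*, 2019.

[6] A. Ben Arie and M. Gorfine. FLEXI-Haz: Semiparametric deep survival inference beyond proportional hazards. arXiv:2512.10570.

[7] O. V. Besov, V. P. Il'in and S. M. Nikol'skii. *Integral Representations of Functions and Imbedding Theorems*. 1978–79.

[8] C. N. Brinch. Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory*, 2007.

[9] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[10] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

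[11] C. Elbers and G. Ridder. True and spurious duration dependence. *Rev. Econ. Stud.*, 1982.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[13] S. Ghosal, X. Meng and Y. Li. Beyond consistency: Inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

[14] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

[15] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 2001.

[16] J. Heckman and B. Singer. The identifiability of the proportional hazard model. *Rev. Econ. Stud.*, 1984.

[17] B. Honoré. Identification results for duration models with multiple spells. *Rev. Econ. Stud.*, 1993.

[18] J. Horowitz. Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica*, 1999.

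[19] P. Hougaard. Survival models for heterogeneous populations derived from stable distributions. *Biometrika*, 1986.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[21] J. Istas and G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.*, 1997.

[22] B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

[23] M. Kosorok, B. L. Lee and J. Fine. Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.*, 2004.

[24] J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.

[25] X. Liu. What do survival data identify about individuals? arXiv:2603.24276.

[26] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[27] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

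[28] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[29] J. Vaupel, K. Manton and E. Stallard. The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography*, 1979.

[30] R. Wu, J. Qiao, M. Wu, W. Yu, M. Zheng, T. Liu, T. Zhang and W. Wang. Neural Frailty Machine: Beyond proportional hazard assumption in neural survival regressions. *NeurIPS*, 2023. arXiv:2303.10358.

[31] J. Yin, Y. Zhang and Z. Yu. Deep partially linear transformation model for right-censored survival data. arXiv:2412.07611.

## A Examples of log-hazard fields

An infinitely wide ReLU network with $L$ hidden layers and Gaussian weights and biases has covariance $k_L$ [9, 24]. For constants $c_b,c_w>0$, it is given by $k_0(x,y)=c_b+c_w\,x\cdot y$ and
$$k_{l+1}(x,y)=c_b+\tfrac{c_w}2\,a_l(x)a_l(y)\,\varphi(\rho_l(x,y)),\qquad
\varphi(\rho)=\tfrac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big),$$
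where $a_l(x)=k_l(x,x)^{1/2}$ and $\rho_l(x,y)=k_l(x,y)/(a_l(x)a_l(y))$.

**Proposition A.1.** *For every $L\ge1$, the kernel $k_L$ satisfies Condition 4.1 with $\beta=3/2$.*

*Proof.* Each $a_l$ is smooth and positive. The function $\varphi(\rho)-\rho/2=\pi^{-1}(1+\int_0^\rho\arcsin u\,du)$ has nonnegative Taylor coefficients. Hence $k_{l+1}\succeq\frac{c_w}4k_l$ in the positive semidefinite order, and $k_l\succeq ck_0$. With $\tilde x=(\sqrt{c_w}\,x,\sqrt{c_b})$, this gives
$$2(1\pm\rho_l)\ge c\,\big|\tilde x/a_l(x)\pm\tilde y/a_l(y)\big|^2 .$$
Thus $1-\rho_l\gtrsim|x-y|^2$ and $1+\rho_l\gtrsim1$.

Let $\mathcal S^q$ be the functions of $(x,y)$ whose derivatives of each order $i\geq 0$ are $O(|x-y|^{q-i})$ off the diagonal. We show by induction that $k_l\in C^\infty+\mathcal S^3$, which implies (a). This is clear for $l=0$. If it holds for $l$, then $1-\rho_l\in C^\infty+\mathcal S^3$ is nonnegative and zero on the diagonal, so it belongs to $\mathcal S^2$. By the lower bound above, $(1-\rho_l)^{3/2}\in\mathcal S^3$. Finally,
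$$\varphi(\rho)=\rho+\tfrac1\pi\int_0^{1-\rho}\arccos(1-u)\,du=\rho+(1-\rho)^{3/2}\tilde\varphi(\rho),$$
with $\tilde\varphi$ smooth on $(-1,1]$. This completes the induction.

For (b), note that $k_L\succeq c\,|\tilde x||\tilde y|\varphi(\rho_0)$. On the sphere $\mathbb S^{d+1}$, the kernel $\varphi(u\cdot u')$ has eigenvalues of order $(1+j)^{-d-4}$ on harmonics of even degree $j$ [4, Appendix D]. Its reproducing kernel space therefore contains the even functions in $H^{(d+4)/2}=H^\sigma$. The map $x\mapsto\tilde x/|\tilde x|$ embeds $\mathcal X$ smoothly in an open hemisphere. For $g\in H^\sigma(\mathcal X)$, extend $g/|\tilde x|$ to an even $H^\sigma$ function on the sphere to obtain (b). ∎

## B Proofs of theorems

### B.1 Preliminary

As $h\to0$ through powers of two, write $U_h\prec V_h$ if $|U_h|=O(h^{-\varepsilon}V_h)$ for every $\varepsilon>0$. This is meant almost surely for random quantities, and uniformly in $Q$ and $\Phi$. For deterministic $V_h$, Markov's inequality and the Borel–Cantelli lemma show that $\mathbb E|U_h|\prec V_h$ implies $U_h\prec V_h$.

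A *contrast of width $h$ at $z_*$* is a signed measure on $[0,1]^d$ that has total variation $O(1)$, is supported within distance $O(h)$ of $z_*$, and annihilates polynomials of degree less than $R$. For multi-indices $|j|<s$, the functional
$$D_Q^jg=\int_{[0,1]^d}\psi(y)\,y^jg(z_Q+hy)\,dy$$
is such a contrast. In particular, $|D_Q^jg|\lesssim h^a\|g\|_{C^a}$ for $a\le R$.

**The set $\mathcal T$.** It consists of the functions $\nu$ that satisfy the following, for every frame and every rational $\gamma\in(0,\frac1{2d})$.

- **(T1)** $\nu\in C^a$ for all $a<\beta$, and $A\in C^a$ for all $a<s$.
- **(T2)** For all $|j|<s$ and $a>0$,
$$\Big\|\sup_{\|w\|_{C^a}\le1}\big|\big\langle w(z_Q)\,D_Q^jA_{t_0}\,D_Q(A_t-A_{t_1})\big\rangle\big|\Big\|_*\prec h^{2s-\gamma d/2}(h^a+h^{d/2}).$$
- **(T3)** $\liminf_{h\to0}h^{-2s}\langle D_QA_{t_0}\,D_QA_{t_1}\rangle>0$.

We use three standard facts.

- **(F1) Kolmogorov criterion**, which follows from Besov embedding [7]. Suppose a continuous random function on a cube has pointwise moments of every order, bounded over the cube. Suppose its $R$-th differences along each axis, with step $y$, have $L^q(\mathbb P)$ norm at most $C_q|y|^b$ for every $q$, where $b<R$. Then its $C^a$ norm has all moments for $a<b$.
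- **(F2) Hypercontractivity** [20, Chapter 5]. The Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$, for $q\ge2$.
- **(F3) Gaussian integration by parts** [27, Section 1.3]. For $F\in\mathbb D^{1,2}$ and $U\in\mathbb D^{1,2}(\mathcal H)$,
$$|\mathbb E(\nabla F,U)_{\mathcal H}|^2\le\mathbb EF^2\cdot\big(\mathbb E\|U\|_{\mathcal H}^2+\mathbb E\|\nabla U\|_{\rm HS}^2\big).$$

### B.2 Technical lemmas

The first three lemmas assume Condition 4.1. Let $\xi=\nu-\mathbb E\nu$, let $\xi'$ be an independent copy of $\xi$, and put $\dot A(t,z)=\int_0^t(e^\nu\xi')(u,z)\,du$. For an interval $I$ and a contrast $\mu$, write $X(I,\mu)=\int_I\int e^{\nu(t,z)}\mu(dz)\,dt$.

**Lemma B.1 (Smoothing by time integration).** *For contrasts of width $h$ and every $q$, $\|X(I,\mu)\|_{L^q(\mathbb P)}\lesssim|I|^{1/2}h^s$. The $C^a$ norms of $\nu$, $e^\nu$ and $\xi'$ have all moments for $a<\beta$. Those of $A$ and $\dot A$ have all moments for $a<s$.*

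**Lemma B.2 (Decorrelation).** *Let $I,I'$ be intervals at distance at least $g>0$. Let $\mu_Q,\mu_Q'$ be contrasts of width $h$ at $z_Q$. For deterministic complex numbers $|c_Q|\le1$,*
$$\mathbb E\big|\langle c_Q\,X(I,\mu_Q)\,X(I',\mu_Q')\rangle\big|^2\lesssim g^{-2R}h^{4s}/N_h .$$

**Lemma B.3 (Nondegeneracy).** *Almost surely, $\liminf_{h\to0}h^{-2s}\langle(D_QA_{t_0})^2\rangle>0$.*

**Lemma B.4 (Chain rule).** *Let $\lceil s\rceil-1<a<s$, $g\in C^a$ and $F\in C^R(\mathbb R)$. With a constant depending on $\|g\|_{C^a}$,*
$$D_Q[F(g)]=\sum_{|j|<s}\frac{h^{|j|}}{j!}\,\partial^j(F'\circ g)(z_Q)\,D_Q^jg+O\big(h^{2a}\|F\|_{C^R}\big).$$

In the last two lemmas, fix $\nu\in\mathcal T$, a frailty law and a frame. On $[t_0,1]\times[0,1]^d$, the range of $A$ is a compact subset of $(0,\infty)$, where $\mathcal L$ is analytic and $\mathcal L'<0$. When taking norms, we modify $\mathcal L$ and $\Psi$ outside neighborhoods of the ranges of $A$ and $S$ so that both lie in $C_c^\infty(\mathbb R)$. Put $a_t=A(t,z_0)$, $J=[a_{t_1},a_1]$, and
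$$M(\Phi,t)=h^{-2s}\langle D_QS_{t_0}\,D_Q[\Phi(S_t)]\rangle,\qquad\kappa_h=h^{-2s}\langle D_QS_{t_0}\,D_QA_{t_1}\rangle .$$

**Lemma B.5 (Population criterion).** *We have $\kappa_h\prec1$ and $\limsup\kappa_h<0$. With $F=\Phi\circ\mathcal L$,*
$$\|M(\Phi,t)-\kappa_hF'(a_t)\|_*\prec r_h\|\Phi\|_{H^\ell}+h^{\gamma/2}\|F''\|_{C^m(J)} .$$

**Lemma B.6 (Sampling error).** *Under Condition 4.2, $\|\widehat S_t^{(b)}-S_t\|_\infty\prec h^s$ for each fixed $t>0$, and $\widehat f-f\prec h^\beta$ at $x$ and $x'$. Moreover,*
$$\|\widehat M(\Phi,\cdot)-M(\Phi,\cdot)\|_*\prec r_h\|\Phi\|_{H^{R+1}} .$$

### B.3 Proofs of Theorems 4.3, 4.4 and 4.5

**Proof of Theorem 4.3.** Suppose that $(\tilde\nu,\tilde\omega)$ has the same $S$. The function $\phi=\tilde{\mathcal L}^{-1}\circ\mathcal L$ is analytic on $(0,\max A]$, with $\phi'>0$ and $\phi(0+)=0$. Differentiating $\tilde A=\phi(A)$ in $t$ gives
$$\tilde\nu-\nu=\log\phi'(A)\qquad(t>0).$$
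For fixed $z$, the left side is piecewise affine in $t$ and the right side is continuously differentiable. Both therefore equal $\alpha_0(z)+b_0(z)t$. The intercept is $\log\phi'(0+)$, which does not depend on $z$. The slope is continuous in $z$ and takes finitely many values, because the networks have finitely many affine pieces. So it is a constant $b_0$.

If $b_0=0$, then $\phi$ is linear and $\mathcal L(a)=\tilde{\mathcal L}(ca)$ on an interval. By analyticity this holds for all $a$, and the pairs are equivalent. If $b_0\ne0$, then $t=\chi(A(t,z))$ for the analytic function $\chi=(\log\phi'-\alpha_0)/b_0$. Differentiating in $t$ shows that $\chi'>0$. Hence $A(t,z)=\chi^{-1}(t)$ is analytic and free of $z$. The same is true of $\nu$, which is also piecewise affine, so $\nu=\alpha+bt$. This proves that 2 implies 1.

Conversely, let $\nu=\alpha+bt$. Choose $\tilde b>\max(b,0)$ and $\tilde\nu=\tilde bt$. Then $A=B(\tilde A)$, where $B(0)=0$ and $B'(a)=e^\alpha(1+\tilde ba)^{b/\tilde b-1}$. This derivative is completely monotone, so $\mathcal L\circ B$ is the Laplace transform of a frailty $\tilde\omega$ [12, XIII.4]. The pair $(\tilde\nu,\tilde\omega)$ has the same $S$, and $\tilde\nu-\nu$ is not constant. ∎

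**Proof of Theorem 4.4.** The proof has four steps.

*Step 1: Gaussian fields belong to $\mathcal T$.* There are countably many frames and values of $\gamma$, so fix one of each. Lemma B.1 gives (T1).

For (T2), put $Y_Q(t)=D_Q^jA_{t_0}\,D_Q(A_t-A_{t_1})$. Extend $w$ to a 2-periodic function with comparable $C^a$ norm. A smooth Fourier cutoff gives a trigonometric polynomial $w_h$ with frequencies $|q|\le1/h$ such that, uniformly in $w$,
$$\|w-w_h\|_\infty\lesssim h^a,\qquad\|w_h\|_{H^{d/2}}\prec1+h^{a-d/2}.$$
By the Cauchy–Schwarz inequality,
$$|\langle w(z_Q)Y_Q\rangle|\lesssim h^a\langle|Y_Q|\rangle+\|w_h\|_{H^{d/2}}\Big(\sum_{|q|\le1/h}(1+|q|)^{-d}\,|\langle e^{i\pi q\cdot z_Q}Y_Q\rangle|^2\Big)^{1/2}.$$
Lemma B.1 gives $\mathbb E\langle|Y_Q|\rangle^2\lesssim h^{4s}$. By Lemma B.2 with $g=t_1-t_0$, the sum has expectation $O(h^{4s}N_h^{-1}\log(1/h))$. Both bounds are uniform in $t\in[t_1,1]$. Integrating in $t$ and using $N_h^{-1/2}\asymp h^{d/2-\gamma d/2}$ proves (T2).

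For (T3), split $[t_0,t_1]$ at $t_0+g$, where $g=N_h^{-1/(2R+1)}$. Apply Lemma B.1 to the first part and Lemma B.2 to the second:
$$\mathbb E\big|\langle D_QA_{t_0}\,D_Q(A_{t_1}-A_{t_0})\rangle\big|\lesssim h^{2s}\big(g^{1/2}+g^{-R}N_h^{-1/2}\big)=2h^{2s}g^{1/2}.$$
Since $g$ is of the order of a positive power of $h$, this average is almost surely $o(h^{2s})$. Lemma B.3 now gives (T3), and part 1 follows.

*Step 2: the ridge estimate in a fixed frame.* Fix $\nu\in\mathcal T$ and a frailty law. For the candidate $\Phi=\Psi/\kappa_h$, we have $\kappa_hF'=1$ and $F''=0$ on $J$. By Lemmas B.5 and B.6, its objective value is $\prec r_h^2$. Therefore
$$\|\widehat\Phi\|_{H^\ell}\prec1,\qquad\|\widehat M(\widehat\Phi,\cdot)-1\|_*\prec r_h .$$
Let $e=\kappa_h(\widehat\Phi\circ\mathcal L)'-1$ on $J$, and let $E=\|e\|_{L^2(J)}$. The map $t\mapsto a_t$ is bi-Lipschitz, so the same lemmas give
$$E\prec r_h+h^{\gamma/2}\|e\|_{C^{m+1}(J)} .$$
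Also $\|e\|_{H^{\ell-1}(J)}\prec1$. Put $\vartheta=(m+2)/(\ell-1)\le\gamma/(2s)$. Sobolev embedding and interpolation yield
$$\|e\|_{C^{m+1}(J)}\lesssim\|e\|_{H^{m+2}(J)}\prec E^{1-\vartheta}.$$
Hence $E\prec r_h+h^{\gamma/(2\vartheta)}\le r_h+h^s\le2r_h$. Since $r_h\ge h^s$, we have $r_h^{-\vartheta}\le h^{-\gamma/2}$, and so
$$\|e\|_{C^1(J)}\prec r_h^{1-\vartheta}\le h^{\min(s,d/2)-\gamma d}.$$
The exponent is positive. On $\mathcal L(J)=[S(1,z_0),S(t_1,z_0)]$ we have $\kappa_h\widehat\Phi'=\Psi'\cdot(1+e\circ\Psi)$. Thus
$$\|\kappa_h\widehat\Phi'-\Psi'\|_{C^1(\mathcal L(J))}\prec h^{\min(s,d/2)-\gamma d}.\tag{2}$$

*Step 3: rates.* Call a frame *valid* if $S(x),S(x')\in\mathcal L(J)$. Because $x$ and $x'$ are interior,
$$\min\{S(1,z),S(1,z')\}<\min\{S(x),S(x')\},\qquad\max\{S(x),S(x')\}<1=S(0+,z_0).$$
By Lemma B.6, $\widehat S$ converges at each point used to select the frame. So almost surely the selected frame eventually lies in a finite set of valid frames.

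In each such frame, combine (2), the bound $\|\widehat\Phi\|_{C^3}\prec1$ and Lemma B.6. The factor $\kappa_h$ cancels in both estimators, and (1) gives
$$\widehat v-v\prec h^{\min(s,d/2)-\gamma d},\qquad\widehat\Delta-\Delta\prec h^\beta+h^{\min(s,d/2)-\gamma d}.$$
Part 3 follows from $h\asymp n^{-1/(2\beta+d+1)}$ and $d<2\beta+d+1$.

*Step 4: identification.* Take a uniform design, $C\equiv1$ and a fixed frame. Two pairs with the same $S$ generate the same data law. By (2), $\widehat\Phi''/\widehat\Phi'$ converges on $\mathcal L(J)$ to both $\Psi''/\Psi'$ and $\tilde\Psi''/\tilde\Psi'$. So $\tilde\Psi=c\Psi+c'$ there. The unmodified inverse Laplace transforms are analytic, so this identity extends to $(S(1,z_0),1)$. Both vanish at $1$, hence $c'=0$. It follows that $\mathcal L(a)=\tilde{\mathcal L}(ca)$ on an interval, and then for all $a$. Therefore $\tilde A=cA$, which proves part 2. ∎

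**Proof of Theorem 4.5.** The observable cumulative hazard and hazard are
$$\Lambda=\theta^{-1}\log(1+\theta A),\qquad\lambda=e^{\nu-\theta\Lambda}.$$
Moving $(\theta,\nu)$ in the direction $(1,\Lambda)$ leaves $\lambda$ unchanged. The derivatives in a direction $(0,u)$ are
$$\dot\Lambda[u]=\frac{\int_0^te^\nu u}{1+\theta A},\qquad(\log\lambda)^{\boldsymbol\cdot}[u]=u-\theta\dot\Lambda[u].\tag{3}$$
In particular, $|\theta\dot\Lambda[u]|\le\|u\|_\infty$. Put $h=n^{-1/(2\sigma)}$.

*Step 1: a general inequality.* Let $\tau$ be the target and $\tilde\tau$ an estimator. Let $V$ denote differentiation along a vector field $(c,U(\theta,\nu))$, with $c\in\{0,1\}$ and $U\in\mathcal H$. Let $w(\theta,\nu)$ be smooth with $|w|\le1$, and set
$$F(\theta,\nu)=w\;\mathbb E_{\theta,\nu}\arctan\frac{\tau-\tilde\tau}\epsilon .$$
The likelihood $\prod_i\lambda(T_i,Z_i)^{\delta_i}e^{-\Lambda(T_i,Z_i)}$ is smooth in $(\theta,\nu)\in(0,\infty)\times C(\mathcal X)$. For the choices below, $F$, $U$ and their derivatives are bounded by $C_{n,\epsilon}e^{C\|\nu\|_\infty}$, so (F3) applies. The Fisher information of one observation along $V$ is $I=\mathbb E_{\theta,\nu}[\delta\,(V\log\lambda)^2(T,Z)]$.

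Bound $\mathbb E[VF]$ by integrating by parts in $\theta$ and using (F3) in $\nu$. Then expand $VF$ by the product rule, and bound the term that differentiates the likelihood by $\frac\pi2\sqrt{nI}$. This gives
$$\mathbb E\frac{w\,V\tau}{1+(\tau-\tilde\tau)^2/\epsilon^2}\lesssim\epsilon B_n,\qquad
B_n=1+\mathbb E|Vw|+\big(\mathbb E\|U\|_{\mathcal H}^2+\mathbb E\|\nabla U\|_{\rm HS}^2+n\,\mathbb EI\big)^{1/2}.\tag{4}$$
Suppose that $wV\tau$ converges in $L^1$ to an almost surely positive variable $G$, and that $\epsilon_nB_n\to0$. Then $\mathbb E[G\,1\{|\tau-\tilde\tau|\le\epsilon_n\}]\to0$, and hence $\mathbb P(|\tau-\tilde\tau|\le\epsilon_n)\to0$.

*Step 2: moving the frailty.* Let $d\ge1$ and $a<s$. Let $P_h$ be a linear extension from $\mathcal X$ [28, Chapter VI], followed by convolution at scale $h$ with a smooth kernel of order $R$. Then
$$\|P_hg-g\|_\infty\lesssim h^a\|g\|_{C^a},\qquad\|P_hg\|_{\mathcal H}\lesssim\|P_hg\|_{H^\sigma}\lesssim h^{a-\sigma}\|g\|_{C^a}.$$
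Take $(c,U)=(1,P_h\Lambda)$. By Lemma B.1, the $C^a$ norms of $\Lambda$ and of $\dot\Lambda[\xi']=\dot A/(1+\theta A)$ have all moments. Expanding $\xi'$ in an orthonormal basis of $\mathcal H$ shows that $\mathbb E\|\nabla U\|_{\rm HS}^2=\mathbb E\|P_h\dot\Lambda[\xi']\|_{\mathcal H}^2$. Therefore
$$\mathbb E\|U\|_{\mathcal H}^2+\mathbb E\|\nabla U\|_{\rm HS}^2\lesssim h^{2(a-\sigma)}.$$
On $\lambda$ and $\Lambda$, the field acts as $(0,P_h\Lambda-\Lambda)$. By (3),
$$n\,\mathbb EI\lesssim nh^{2a}=h^{2(a-\sigma)},\qquad\mathbb E\|V\Lambda\|_\infty=O(1).$$

For $\tau=v=\theta$, take $w=1$, so that $wV\tau=1$. For $\tau=\Delta$, take $w=\tanh\Gamma$, where $\Gamma=\Lambda(x)-\Lambda(x')$. Then $wV\tau\to\Gamma\tanh\Gamma$ in $L^1$.

We claim that $\Gamma\ne0$ almost surely. This is clear if $z=z'$. Otherwise, choose a smooth function $u$ of the covariates with $u(z)=1$ and $u(z')=0$. It lies in $\mathcal H$, and $\Gamma$ is strictly increasing along it. Conditioning on the Gaussian coordinates orthogonal to $u$ proves the claim.

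In both cases $B_n\lesssim h^{a-\sigma}=h^{-d/2-(s-a)}$. Letting $a\uparrow s$ gives the lower bound with exponent $(d/2)/(2\beta+d+1)$ for both targets.

*Step 3: moving the hazard.* Take $c=0$ and $w=1$, and let $U$ be a deterministic smooth bump of height one and width $h$ at $x$. Eventually $V\Delta=1$. We have $\nabla U=0$ and $\|U\|_{\mathcal H}\lesssim h^{(d+1)/2-\sigma}=h^{-\beta}$. By (3) and the boundedness of $p$, we also have $I\lesssim e^{3\|\nu\|_\infty}h^{d+1}$, so $n\,\mathbb EI\lesssim h^{-2\beta}$. Thus $B_n\lesssim h^{-\beta}$, which gives the exponent $\beta/(2\beta+d+1)$. This step does not vary $\theta$, so it also applies when $\theta$ is known.

*Step 4: no covariates.* If $d=0$, Lemma B.1 shows that the $C^{1+a}$ norms of $\Lambda$ and $\dot\Lambda[\xi']$ have all moments for $a<\beta$. For $a$ close to $\beta$, these norms dominate the norm of $H^{\beta+1/2}$. We can therefore take $(c,U)=(1,\Lambda)$ in Step 2. Then $I=0$ and $B_n=O(1)$. So $\mathbb P(|\tau-\tilde\tau|\le\epsilon_n)\to0$ for every $\epsilon_n\to0$, which rules out consistency. ∎

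### B.4 Proofs of technical lemmas

Call a function $G(x,y)$ *admissible with constant $c$* if its $C^{2\beta}$ norm in the covariate part $z$ of $x$ is at most $c$, and
$$|\partial_z^iG(x,y)|\le c\,(1+|x-y|^{2\beta-|i|})\qquad(|i|\le R,\ x\ne y).$$
The covariance $k$ is admissible, and so is any function with $R$ bounded derivatives in $z$. By the Leibniz and chain rules, products and exponentials of admissible functions are admissible.

For a contrast $\mu$ of width $h$ at $z_*$,
$$\Big|\int G((t,z),y)\,\mu(dz)\Big|\lesssim c\,h^{2\beta}\big(1+|(t,z_*)-y|/h\big)^{2\beta-R}.\tag{5}$$
Indeed, when the distance is $O(h)$, subtract the Taylor polynomial given by the $C^{2\beta}$ bound. Otherwise subtract the Taylor polynomial of degree $R-1$ and use the bound on $R$-th derivatives.

Now let $y=(t',z')$, where $z'$ is within $O(h)$ of a point $z_*'$. The integral of the right side of (5) over $t,t'\in I$ is
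$$O\Big(c\,|I|\,h^{2s}\big(1+|z_*-z_*'|/h\big)^{2s-R}\Big).\tag{6}$$

**Proof of Lemma B.1.** Put $\mathcal E_b(x)=\exp(b\xi(x)-b^2k(x,x)/2)$. Then $e^\nu=\bar e\,\mathcal E_1$, where $\bar e=\mathbb Ee^\nu$ is smooth. Let $b=\sqrt{q-1}$. The Ornstein–Uhlenbeck operator of $(\xi,\xi')$ with correlation $1/b$ maps $\mathcal E_b$ to $\mathcal E_1$, and $b\xi'\mathcal E_b$ to $\xi'\mathcal E_1$.

The second moment kernels of $\bar e\,\mathcal E_b$ and $\bar e\,b\xi'\mathcal E_b$ are $\bar e(x)\bar e(y)e^{b^2k}$ and $\bar e(x)\bar e(y)b^2ke^{b^2k}$. Both are admissible. So (F2) and (6) give the bound for $X(I,\mu)$, and the same bound with $e^\nu\xi'$ in place of $e^\nu$.

The $C^{2\beta}$ bound on $k$ shows that $R$-th differences of $\xi$ with step $y$ have variance $O(|y|^{2\beta})$. By (F1) and Fernique's theorem on Gaussian norms [10], the claims about $\nu$, $e^\nu$ and $\xi'$ follow.

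An $R$-th difference in a covariate direction is a contrast. For $A$ and $\dot A$, its $L^q$ norm is therefore $O(|y|^s)$. In the time direction the norm is $O(|y|^{1+a})$ for every $a<\beta$, which is also $O(|y|^s)$. Apply (F1) again. ∎

**Proof of Lemma B.2.** Write $Y_Q=X(I,\mu_Q)X(I',\mu_Q')$. Then $\mathbb E[Y_QY_{Q'}]$ is an integral of
$$\mathbb E\prod_{i=1}^4e^{\nu(x_i)}=e^{k(x_1,x_2)}e^{k(x_3,x_4)}G_0,\qquad G_0=\prod_{i=1}^4\bar e(x_i)\prod_{i\le2<j}e^{k(x_i,x_j)}.$$
The times of $x_1,x_2$ lie in $I$, and those of $x_3,x_4$ lie in $I'$. The covariates $z_1,\dots,z_4$ are integrated against $\mu_Q,\mu_{Q'},\mu_Q',\mu_{Q'}'$.

Every pair of points in $G_0$ is separated by at least $g$. So the derivatives of $G_0$ of order at most $2R$ are $O(g^{-2R})$. Apply (5) in $z_1$ to $e^{k(x_1,x_2)}\partial_{z_3}^iG_0$ for $|i|\le R$. This bounds the $C^R$ norm in $z_3$ of the result of the $z_1$ integration. Multiply by $e^{k(x_3,x_4)}$ and apply (5) in $z_3$. Integrating the remaining variables with (6) gives
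$$|\mathbb E[Y_QY_{Q'}]|\lesssim g^{-2R}h^{4s}\big(1+|z_Q-z_{Q'}|/h\big)^{2(2s-R)}.$$
Since $R>2s+d$, the last factor has a bounded sum over $Q'$. ∎

**Proof of Lemma B.3.** Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)^d$. Put $u_Q(t,z)=ch^s(\chi\psi)((z-z_Q)/h)$. These functions have disjoint supports, so for integers $i\geq0$,
$$\Big\|\sum_Qb_Qu_Q\Big\|_{H^i}^2\lesssim c^2h^{2s+d-2i}\sum_Qb_Q^2 .$$
By interpolation this also holds for $i=\sigma$, where the power of $h$ vanishes. For small $c$, Condition 4.1(b) makes $b\mapsto\sum b_Qu_Q$ a contraction from $\ell^2$ to $\mathcal H$. Thus $k-\sum_Qu_Q\otimes u_Q$ is positive semidefinite. In law, $\nu=\nu_0+\sum_Q\zeta_Qu_Q$, where the $\zeta_Q$ are independent standard normal variables, independent of $\nu_0$.

Condition on $\nu_0$ and fix $B>0$. The variable $D_QA_{t_0}$ is a function of $\zeta_Q$ alone, with derivative
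$$ch^s\int_0^{t_0}\!\!\int\chi(y)\psi(y)^2e^{\nu(t,z_Q+hy)}\,dy\,dt .$$
The values of $\zeta_Q$ for which $|\nu|\le B$ on $[0,1]\times Q$ form an interval $I_Q$. On it the derivative is at least $c_Bh^s$, for some $c_B>0$. Hence the events
$$\{\zeta_Q\in I_Q,\ |D_QA_{t_0}|\le c_Bh^s/4\}$$
are conditionally independent, and each has probability at most $1/4$.

By Hoeffding's inequality, the probability that $\|\nu\|_\infty\le B$ and $\langle(D_QA_{t_0})^2\rangle<c_B^2h^{2s}/32$ is at most $e^{-N_h/8}$. Apply the Borel–Cantelli lemma for each integer $B$. ∎

**Proof of Lemma B.4.** Let $p_1$ and $p_2$ be the Taylor polynomials of degree $\lceil s\rceil-1$ of $g$ and $F'\circ g$ at $z_Q$. Both remainders are $O(h^a)$ on $Q$, the second with a factor $\|F\|_{C^R}$. So on $Q$,
$$F(g)=F(p_1)+p_2\,(g-p_1)+O(h^{2a}\|F\|_{C^R}).$$
We have $D_Q[F(p_1)]=O(h^R\|F\|_{C^R})$ and $D_Q[p_1p_2]=0$. The term $D_Q[p_2g]$ is the stated sum. ∎

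**Proof of Lemma B.5.** Take $a<s$ close to $s$. Lemma B.4 gives
$$D_QS_{t_0}=\sum_{|j|<s}h^{|j|}w_j(z_Q)\,D_Q^jA_{t_0}+O(h^{2a}),\qquad w_j=\frac{\partial^j(\mathcal L'\circ A_{t_0})}{j!}\in C^{a-|j|}.\tag{7}$$
Apply (T2) to each term and let $a\uparrow s$. This yields
$$\big\|h^{-2s}\langle D_QS_{t_0}\,D_QA_t\rangle-\kappa_h\big\|_*\prec r_h.\tag{8}$$

Since $s>1/2$, every cube in the average satisfies $|A_t(z_Q)-a_t|\lesssim h^{\gamma/2}$. So (7) also gives
$$D_QS_{t_0}-\mathcal L'(a_{t_0})D_QA_{t_0}\prec h^{s+\gamma/2}.$$
Together with (T1) and (T3), this proves the claims about $\kappa_h$.

Let $2\le i\le R$ and $|u-a_t|\lesssim h^{\gamma/2}$. Taylor expansion at $a_t\in J$, with $\gamma(m-R)/2\ge s$, gives
$$|F^{(i)}(u)|\lesssim\|F''\|_{C^m(J)}+h^s\|\Phi\|_{H^\ell}.$$
Apply Lemma B.4 to $F(A_t)$. In the term $j=0$, replace $F'(A_t(z_Q))$ by $F'(a_t)$. Every other term carries a factor $h\le h^{\gamma/2}$ and involves only derivatives of $F$ of orders $2,\dots,R$. Uniformly in $t\in[t_1,1]$, we obtain
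$$D_Q[F(A_t)]-F'(a_t)D_QA_t\prec h^s\big(h^{\gamma/2}\|F''\|_{C^m(J)}+h^s\|\Phi\|_{H^\ell}\big).$$
Multiply by $h^{-2s}D_QS_{t_0}\prec h^{-s}$, average over $Q$, and use (8). ∎

**Proof of Lemma B.6.** Define $\tilde S^{(b)}$ as $\widehat S^{(b)}$ with $K$ in place of $\widehat K$. Its mean is $\Pi_hS_t$. Put $e_t^{(b)}=\tilde S_t^{(b)}-\Pi_hS_t$.

In a rescaled polynomial basis on a cube, each coefficient of $e_t^{(b)}$ is an average of $n_h$ independent centered variables. Their size and variance are both $O(h^{-d})$. By Bernstein's inequality, each coefficient has $L^q$ norm $O((n_hh^d)^{-1/2})=O(h^s)$. So $\|e_t^{(b)}\|_\infty$ has $L^q$ norm $O(h^{s-d/q})$ for every $q$, uniformly in $t$. Almost surely, each cube eventually contains $O(n_hh^d)$ observations. Condition 4.2 then gives
$$\|\widehat S^{(b)}-\tilde S^{(b)}\|_\infty\prec n_h^{-1/2}\le h^{s+d/2}.$$
Also $\|\Pi_hS_t-S_t\|_\infty\prec h^s$ by (T1). Thus $\|\widehat S_t^{(b)}-S_t\|_\infty\prec h^s$, both for fixed $t>0$ and in $L^4([t_1,1],dt)$.

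Near $x$ and $x'$, the function $f=-\mathcal L'(A)e^\nu$ is $C^a$ for every $a<\beta$. With $K$ known, $\widehat f$ has bias $O(h^a)$ and variance $O((n_hh^{d+1})^{-1})=O(h^{2\beta})$. Estimating $K$ adds an error $\prec n_h^{-1/2}$. This proves the claim about $\widehat f$.

For the criterion, expand $\Phi(\widehat S_t^{(2)})$ around $S_t$. On each cube, $\Phi'(S_t)$ is within $O(h^a\|\Phi\|_{C^R})$ of a polynomial of degree less than $s$, for every $a<s$. The product of this polynomial with $\psi$ is orthogonal to $\Pi_hS_t-S_t$. Consequently,
$$D_Q[\Phi(\widehat S_t^{(2)})]=D_Q[\Phi(S_t)]+D_Q[\Phi'(S_t)e_t^{(2)}]+\rho_Q(t),$$
where $\|\max_Q|\rho_Q|\|_*\prec(h^{2s}+h^{s+d/2})\|\Phi\|_{C^R}$. Up to an error of the claimed order, $\widehat M-M$ therefore equals
$$\Xi(\Phi,t)=h^{-2s}\big\langle D_Q\tilde S_{t_0}^{(1)}\,D_Q[\Phi'(S_t)e_t^{(2)}]\big\rangle+h^{-2s}\big\langle D_Qe_{t_0}^{(1)}\,D_Q[\Phi(S_t)]\big\rangle .$$

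Each average has the form $\int g\,e$, where $e$ is one of the two noise functions, $g$ is independent of $e$, and
$$\mathbb E\|g\|_{L^2}^2\lesssim\frac{h^{2a}\|\Phi\|_{C^R}^2}{N_hh^d}.$$
Since $\Pi_h$ is a projection, $\mathbb E|\int ge|^2\lesssim\mathbb E\|g\|_{L^2}^2/n_h$. It follows that
$$\mathbb E\|\Xi(\Phi,\cdot)\|_*^2\lesssim h^{2(a-s)}N_h^{-1}\|\Phi\|_{C^R}^2 .$$

To make this uniform in $\Phi$, apply it to $\Phi_q(u)=e^{iqu}$. The map $\Xi$ is linear in $\Phi$, so Fourier inversion and the Cauchy–Schwarz inequality give
$$\|\Xi(\Phi,\cdot)\|_*^2\lesssim\|\Phi\|_{H^{R+1}}^2\int_{\mathbb R}(1+|q|)^{-2R-2}\,\|\Xi(\Phi_q,\cdot)\|_*^2\,dq .$$
The integral does not depend on $\Phi$, and its expectation is $\prec N_h^{-1}\lesssim r_h^2$. ∎
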